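# Equivalence Testing: The Cost of Bounded Cross-Talk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equivalence testing asks whether two unknown distributions on $[n]$ are equal or $\varepsilon$-far in total variation distance. With conditional samples and constant $\varepsilon$, it takes $\tilde\Theta(\log\log n)$ adaptive queries or $\tilde\Theta(\log n)$ non-adaptive ones. The fast adaptive testers insert samples from one distribution into their queries to the other. How much of their advantage comes from this exchange?

We allow unlimited adaptivity within each distribution, but let only $b$ bits pass between the two sides while queries are being made. The final decision may use all the answers. We show that the query complexity is
$$\frac{\log n}{\varepsilon+\varepsilon^2b},$$
up to a factor $O(\log^3(1/\varepsilon))$ and an additive term of the same form as the best published bound for unrestricted testers. For constant $\varepsilon$ it is $\Theta(\log n/(b+1))$ for all $b\le\log n/\log\log n$.

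## 1 Introduction

Distribution testing studies how few queries suffice to decide a property of unknown distributions. Ordinary samples usually force a polynomial dependence on the domain size. The conditional sampling model $\mathsf{COND}$ [CFGM13, CRS15] avoids this by allowing samples conditioned on any subset. A central problem in this model is *equivalence testing*: deciding whether $\mathcal P=\mathcal Q$ or $d_{TV}(\mathcal P,\mathcal Q)\ge\varepsilon$.

Motivated by parallel execution, Chakraborty, Chakraborty, Kumar and Meel [CCKM24] gave a tester with one round of adaptivity. It searches for a distinguishing tuple $(i,S)$, where $S$ is a random set and $i$ is sampled from $\mathcal P$. This tester uses two kinds of adaptivity. Samples from $\mathcal Q$ reappear in queries to $\mathcal Q$, and the sample $i$ from $\mathcal P$ also appears in queries to $\mathcal Q$. Only the second kind prevents the two distributions from being examined independently. We call it *cross-talk*, and we measure it in bits.

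Without cross-talk, each distribution can be examined once, using a shared random seed, and its record compared with the record of any other distribution. Can such a tester retain the exponential advantage of adaptivity? If not, how many bits does it need?

We answer both questions with a tester (Theorem 4.1) and a matching lower bound (Theorem 5.1). Three consequences follow.

- For constant $\varepsilon$ and no cross-talk, the query complexity is $\Theta(\log n)$, however many rounds of adaptivity are allowed.
- For constant $\varepsilon$, $O(\log\log n)$ queries are achievable if and only if the cross-talk is $\Omega(\log n/\log\log n)$.
- Adaptivity without cross-talk does improve the dependence on $\varepsilon$. For large $n$, the coefficient of $\log n$ falls from $\tilde\Theta(1/\varepsilon^2)$ for non-adaptive testers [Kam26] to $\tilde\Theta(1/\varepsilon)$.

## 2 Notations and Preliminaries

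Throughout, $n\ge4$ and $0<\varepsilon\le1/3$. We write $\log$ for the binary logarithm and set $\Lambda=\log(1/\varepsilon)$. For a distribution or weight vector $\mathcal D$, let $\mathcal D(S)=\sum_{x\in S}\mathcal D(x)$. We use
$$d_{TV}(\mathcal P,\mathcal Q)=\sum_x(\mathcal P(x)-\mathcal Q(x))_+,\qquad \mathrm{CDF}_{\mathcal D}(x)=\mathcal D(\{y:\mathcal D(y)\le\mathcal D(x)\}).$$

**Definition 2.1 ($\mathsf{COND}$ query model).** The query $\mathsf{COND}_{\mathcal D}(S)$ returns $x\in S$ with probability $\mathcal D(x)/\mathcal D(S)$. If $\mathcal D(S)=0$, it returns a uniform element of $S$. Queries to the empty set are skipped.

**Definition 2.2 (Cross-talk).** A tester with cross-talk $b$ consists of Alice, who can query $\mathcal P$, Bob, who can query $\mathcal Q$, and a referee. They share a random string.

1. Alice and Bob run a two-party communication protocol of at most $b$ bits, in any number of rounds. A party may make queries before sending each bit and after the protocol ends. Its queries and bits depend only on the shared string, the bits sent so far, and its own earlier answers.
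2. The referee then sees all queries and answers. With probability at least $2/3$, it must accept if $\mathcal P=\mathcal Q$ and reject if $d_{TV}(\mathcal P,\mathcal Q)\ge\varepsilon$.

The query complexity is the worst-case total number of queries.

Non-adaptive testers have cross-talk $0$. The tester of [CCKM24] has cross-talk $O(\log n/\varepsilon)$.

We use two standard Chernoff bounds. An average of $k$ independent indicators deviates from its mean by $\gamma$ in a given direction with probability at most $e^{-2\gamma^2k}$. A sum of independent $[0,1]$-valued variables with total mean $\nu$ is at most $\nu/2$ with probability at most $e^{-\nu/8}$. Our only other tool is the mass estimator of Adar, Fischer and Levi.

**Lemma 2.3 ([AFL25, Theorem 4.1, with Definitions 3.5 and 3.7]).** For $\eta,c\in(0,1)$, there is an algorithm that, given any $x$ and access to $\mathsf{COND}_{\mathcal D}$, makes $O(\log\log n)+\mathrm{poly}(1/(\eta c))$ queries in expectation. With probability at least $2/3$, either it returns a positive number in $(1\pm\eta)\mathcal D(x)$, or it returns $\bot$ and $\mathrm{CDF}_{\mathcal D}(x)<c$.

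Fix $\delta=\varepsilon/2000$. The following amplified form is proved in Appendix A.

**Lemma 2.4.** For $\xi\in(0,1/2)$, there is a procedure $\mathsf{Weigh}(\mathcal D,x)$ making at most $M=(O(\log\log n)+\mathrm{poly}(1/\varepsilon))\log(1/\xi)$ queries whose output is *valid* with probability at least $1-\xi$. An integer $v$ is valid if $\mathcal D(x)>0$ and $|v-\frac{100}{\varepsilon}\ln\mathcal D(x)|\le2$. The output $\bot$ is valid if $\mathrm{CDF}_{\mathcal D}(x)<\delta$.

## 3 Related Work

Falahatgar et al. [FJO+15] gave an adaptive equivalence tester with $\tilde O(\log\log n/\varepsilon^5)$ queries. This was improved to $(\log\log n/\varepsilon+1/\varepsilon^5)\,\mathrm{poly}(\Lambda)$ in [AFL25], and $\tilde\Omega(\log\log n)$ queries are necessary [CCK24].

For non-adaptive testers, [ACK18] proved an $\Omega(\log n)$ lower bound and [KT19] an $\tilde O(\log^{12}n/\varepsilon^2)$ upper bound. Using one round of adaptivity in the sense of [CG18], the tester of [CCKM24] reached $\tilde O(\log n)$ for constant $\varepsilon$. Kamath [Kam26] has since shown that the non-adaptive complexity is $\tilde\Theta(\log n/\varepsilon^2)$.

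The closest model to ours is that of Andoni, Malkin and Shekel Nosatzki [AMN19], where two parties hold $t$ ordinary samples each. For constant $\varepsilon$, their problem takes $\tilde\Theta(n^2/t^2)$ bits of communication, including the communication needed for the decision. We know of no earlier tradeoff of this kind for equivalence testing in the $\mathsf{COND}$ model.

**Comparison with earlier techniques.** The non-adaptive lower bounds of [ACK18, Kam26] do not extend to our model, because one adaptive party can recognize their hard instances alone. In our instances each distribution, viewed alone, has the same law in both cases. Like the adaptive lower bounds of [ACK18, CCK24], we spread the mass over many scales.

Our tester borrows several ideas. Random sets of geometrically decreasing densities appear in [FJO+15, KT19, CCKM24], and comparison of mass estimates appears in [CRS15, AFL25]. The ratio of an element's mass to its tail mass comes from [FJO+15], and the telescoping bound on these ratios also appears in [Kam26]. Naming a sample by a short hash relative to shared randomness is the idea behind correlated sampling [Bro97, BR11], where the distributions are known. Here the parties must also pay for the queries that find the named element.

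## 4 An Efficient Tester with Bounded Cross-Talk

**Theorem 4.1.** For every $b\ge0$, there is an equivalence tester with cross-talk $b$ and query complexity
$$O\left(\frac{\Lambda^3\log n}{\varepsilon+\varepsilon^2b}+\frac{\Lambda^4\log\log n}{\varepsilon}\right)+\mathrm{poly}(1/\varepsilon).$$
The cross-talk is a single message from Alice to Bob. For $b=0$, the first term improves to $O(\Lambda\log n/\varepsilon)$.

### 4.1 High-Level Overview

If both parties knew a sample $x\sim\mathcal P$, each could weigh it and the referee could compare the results. Sending $x$, however, costs $\log n$ bits.

Instead, take a shared random set of density $K^{-j}$ and split it randomly into $K=2^u$ cells. If $\mathcal P(x)$ is roughly between $K^{-j-1}$ and $K^{-j}$, then with probability $\Omega(\mathcal P(x))$ a sample from the set equals $x$ and dominates its cell. When $\mathcal P=\mathcal Q$, Bob can recover $x$ by sampling from that cell, whose label has only $u$ bits. About $(\log n)/u$ levels $j$ cover all relevant masses, which gives the tradeoff.

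Alice may be unable to afford sending $j$, so Bob tries her label at every level. This produces false candidates, which are expensive to weigh. We show that each label produces only $O(\Lambda)$ of them in expectation per pass over all relevant levels.

### 4.2 Algorithm Description

Let $\Gamma=O(\Lambda)$ be the positive integer in Lemma 4.2 below. Set
$$m_0=\lceil16/\varepsilon\rceil,\quad m=\lceil512/\varepsilon\rceil,\quad H=100m\Gamma,\quad k=\lceil200\ln(100H)\rceil,\quad H'=2kH\Gamma,$$
$$\xi=\frac1{100(m_0+kH+H')},\quad u=\max\{1,\lfloor b/(3H)\rfloor\},\quad K=2^u,\quad J=\lfloor\log_K(16n/\varepsilon)\rfloor.$$

For each row $r\in[m]$ and level $j\in\{0,\dots,J\}$, the shared string specifies a set $S_{r,j}$ containing each element with probability $K^{-j}$. Each member receives a uniform label in $[K]$. All these choices are independent. The *cell* $S^a_{r,j}$ consists of the members with label $a$.

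The subroutine $\mathsf{Probe}(\mathcal D,C)$ draws two samples from $\mathsf{COND}_{\mathcal D}(C)$. If both equal some $x$ (a *collision*), it calls $\mathsf{Weigh}(\mathcal D,x)$. If that call gives an integer $v$, it returns the *record* $(x,v)$. In all other cases it returns nothing.

**Algorithm $\mathsf{CellTester}$**

*Alice:*

1. Draw $m_0$ samples from $\mathcal P$ and weigh them. Abort if any output is $\bot$. Otherwise let $p=e^{\varepsilon v/100}$, where $v$ is the smallest output.
2. For each $(r,j)$ with $K^{-j}\ge p/8$, perform a *trial*: draw $x\sim\mathsf{COND}_{\mathcal P}(S_{r,j})$, and then draw one sample from the cell $S^a_{r,j}$ containing $x$. If it is $x$ again, call $(r,j,a,x)$ a *hit*. Abort if there are more than $H$ hits.
3. If $b\ge3H$, send the list $\mathcal L$ containing the pair $(r,a)$ of each hit. Otherwise send nothing; here $K=2$, and Bob uses $\mathcal L=[m]\times[2]$.
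4. For each hit, run $\mathsf{Probe}(\mathcal P,S^a_{r,j})$ $k$ times. If at least $k/10$ runs return a record for $x$, *certify* the first such record.

*Bob:*

5. For $j=0,\dots,J$ in order, and for each $(r,a)\in\mathcal L$, run $\mathsf{Probe}(\mathcal Q,S^a_{r,j})$ $k$ times and keep all records. Stop rather than exceed $H'$ calls to $\mathsf{Weigh}$.

*Referee:*

6. Accept if and only if, for every certified record $(x,v)$, Bob has a record $(x,v')$ with $|v-v'|\le4$.

If Alice aborts, she continues from Step 3 with no hits.

**Cross-talk.** Alice lists the labels row by row, putting a $1$ before each label and a $0$ after each row. This takes at most $m+H(u+1)\le3Hu\le b$ bits.

**Query complexity.** We have $k=O(\Lambda)$, $H=O(\Lambda/\varepsilon)$ and $H'=O(\Lambda^3/\varepsilon)$. The calls to $\mathsf{Weigh}$ therefore cost at most
$$(m_0+kH+H')M=O(\Lambda^4\log\log n/\varepsilon)+\mathrm{poly}(1/\varepsilon).$$
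There are at most $m_0+2kH+2(m+k|\mathcal L|)(J+1)$ other queries. Up to an additive $\mathrm{poly}(1/\varepsilon)$, this is bounded as follows.

- If $b\ge3H$, then $|\mathcal L|\le H$ and $u\ge b/(6H)$, giving $O(\Lambda^3\log n/(\varepsilon^2b))$. In this case $\varepsilon^2b\ge\varepsilon$.
- If $b<3H$, then $|\mathcal L|=2m$, giving $O(\Lambda\log n/\varepsilon)$. In this case $\varepsilon+\varepsilon^2b=O(\varepsilon\Lambda)$.

Both cases give the bound in Theorem 4.1.

**Removing the referee.** Alice can also send a shared random hash, of length $\lceil\log(900HH')\rceil$, of each certified record. Bob compares these with the hashes of the at most $9H'$ pairs that match his records. He reproduces Step 6 except with probability $0.01$. Hence, for $b\ge C\Lambda^2/\varepsilon$ with a suitable constant $C$, Theorem 4.1 also holds when $b$ counts all communication and Bob makes the decision.

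### 4.3 Technical Analysis

For the analysis, order the domain so that $\mathcal P(1)\ge\dots\ge\mathcal P(n)$. Define
$$F(x)=\sum_{y\ge x}\mathcal P(y),\qquad N=\max\{x:F(x)\ge\delta\}.$$
Call level $j$ *shallow* if $K^{-j}\ge\delta/(16N)$. Let $\theta$ be the smallest number with $\mathcal P(\{x:\mathcal P(x)\le\theta\})\ge\varepsilon/4$, and note that $\theta\ge\varepsilon/(4n)$.

We imagine that all trials $(r,j)$ are performed, independently of Step 1, and that Alice reads only those selected in Step 2. Let $h_j$ be the probability that a trial at level $j$ gives a hit. Let $c_j$ be the probability that two $\mathcal P$-samples from $S^a_{r,j}$ collide, for a fixed label $a$. Both probabilities include the randomness of the sets.

**Lemma 4.2.** There is a positive integer $\Gamma=O(\Lambda)$, independent of $n$, $K$ and $\mathcal P$, such that $\sum_{j\text{ shallow}}(h_j+c_j)\le\Gamma$.

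**Lemma 4.3.** Let $\mathsf{Good}$ be the event that all calls to $\mathsf{Weigh}$ are valid, Alice does not abort, and $\delta/(2N)\le p\le2\theta$. Then $\Pr[\mathsf{Good}]\ge0.94$.

On $\mathsf{Good}$, Alice reads only shallow levels. We first use these two lemmas to prove correctness, which completes Theorem 4.1, and prove them afterwards.

**Lemma 4.4.** If $\mathcal P=\mathcal Q$, then $\mathsf{CellTester}$ accepts with probability at least $0.9$.

*Proof.* Imagine Bob running without his stopping rule. We bound the number of collisions he sees at shallow levels. If $b<3H$, its expectation is at most $2mk\Gamma\le H'/100$.

If $b\ge3H$, replace his list by the list of all hits at shallow levels. On $\mathsf{Good}$ this only adds probes. There are at most $m\Gamma$ such hits in expectation. Each causes at most $k$ collisions at its own level. The sets at other levels are independent of the hit and its label, so there it causes at most $k\Gamma$ collisions in expectation. The expected total is at most $m\Gamma k(1+\Gamma)\le H'/100$.

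Shallow levels come first. By Markov's inequality, the probability that $\mathsf{Good}$ holds but Bob stops before finishing them is at most $0.01$.

Now condition on Steps 1 and 2 and on the shared sets, and fix a hit $(r,j,a,x)$. Let $\pi$ be the probability that a probe of its cell returns a record for $x$. This probability is the same for both parties. If $\pi\le1/20$, Alice certifies a record with probability at most $e^{-k/200}$. If $\pi>1/20$, all $k$ of Bob's probes miss $x$ with probability at most $e^{-k/20}$. Over at most $H$ hits, these failures have total probability at most $0.01$.

Two valid records for the same element differ by at most $4$. The referee therefore accepts with probability at least $0.92$. ∎

**Lemma 4.5.** If $d_{TV}(\mathcal P,\mathcal Q)\ge\varepsilon$, then $\mathsf{CellTester}$ rejects with probability at least $0.9$.

*Proof.* Let
$$W=\{x:\mathcal Q(x)\le(1-\varepsilon/2)\mathcal P(x)\text{ and }\mathcal P(x)\ge\theta\}.$$
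Elements violating the first condition contribute at most $\varepsilon/2$ to the distance. Those violating the second have $\mathcal P$-mass below $\varepsilon/4$. Hence $\mathcal P(W)\ge\varepsilon/4$.

For $x\in W$, let $j(x)$ be the integer $j\ge0$ with $K^{-j-1}<\mathcal P(x)/4\le K^{-j}$. Since $K^{-j(x)}\ge\theta/4$, we have $j(x)\le J$, and on $\mathsf{Good}$ Alice reads this level. Say that trial $(r,j(x))$ *catches* $x$ if it gives a hit for $x$, and $x$ has at least half the $\mathcal P$-mass of its cell.

Put $s=K^{-j(x)}$ and condition on $x\in S_{r,j(x)}$. By Markov's inequality, the rest of the set has mass above $4s$ with probability at most $1/4$. Likewise, the rest of $x$'s cell has mass above $\mathcal P(x)$ with probability at most $1/4$. If neither happens, the whole set has mass at most $8s$. So the trial catches $x$ with probability at least
$$s\cdot\frac12\cdot\frac{\mathcal P(x)}{8s}\cdot\frac12=\frac{\mathcal P(x)}{32}.$$
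Trials are independent and each catches at most one element. Thus nothing is caught with probability at most $\exp(-m\mathcal P(W)/32)\le e^{-4}$.

Take the first caught element $x$. Since $\mathrm{CDF}_{\mathcal P}(x)\ge\varepsilon/4\ge\delta$, each probe by Alice returns a record for $x$ with probability at least $(1-\xi)/4\ge1/5$. Certification fails with probability at most $e^{-k/50}\le0.01$.

Suppose $(x,v)$ is certified and $\mathsf{Good}$ holds. Since $\frac{100}{\varepsilon}\ln(1-\varepsilon/2)\le-50$, every record $(x,v')$ of Bob has $v'\le v-46$, and the referee rejects. The total failure probability is at most $0.06+e^{-4}+0.01<0.1$. ∎

**Proof of Lemma 4.2.** For $x\le N$, let $\rho_x=\mathcal P(x)/F(x)>0$. Suppose $U$ contains each element independently with probability $d$. We claim that, for an absolute constant $C_0$,
$$\mathbb E\left[\left(\frac{\mathcal P(x)}{\mathcal P(U)}\right)^2\,\middle|\,x\in U\right]\le C_0\min\{1,\rho_x/d\}^2.\tag{1}$$
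To see this, let $R=\sum_{y\in U,\,y>x}\mathcal P(y)/\mathcal P(x)$. It is a sum of independent $[0,1]$-valued variables with mean $\nu=d(1/\rho_x-1)$. The left side of (1) is at most
$$\mathbb E(1+R)^{-2}\le e^{-\nu/8}+(1+\nu/2)^{-2}\le C_0(1+\nu)^{-2}.$$
Since $1+\nu\ge\max\{1,d/\rho_x\}$, the claim follows.

Write $s=K^{-j}$ for the density of a set at level $j$, and $t=s/K$ for that of a cell. By (1), an element $x\le N$ contributes at most $C_0\min\{t,\rho_x^2/t\}$ to $c_j$. These terms sum over $j$ to at most $4C_0\rho_x$.

For $h_j$, apply Cauchy–Schwarz and then (1), once to the set and once to the cell of $x$. The contribution of $x$ is at most
$$C_0\,s\min\{1,\rho_x/s\}\min\{1,\rho_x/t\}.$$
Levels with $s\le\rho_x$ contribute at most $2C_0\rho_x$ in total, as do levels with $t\ge\rho_x$. At most one level remains, and it contributes at most $C_0\rho_x$.

For $x<N$ we have $\rho_x=1-F(x+1)/F(x)\le\ln(F(x)/F(x+1))$. Therefore $\sum_{x\le N}\rho_x\le1+\ln(1/\delta)$, and the elements of $[N]$ contribute $O(\Lambda)$ altogether.

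It remains to treat $x>N$. Let $G_a\sim\mathsf{Bin}(N,t)$ count the elements of $[N]$ in cell $a$. A query to that cell returns any given $x>N$ with probability at most $1/(1+G_a)$. Also, $\mathbb E[1/(1+G_a)]\le1/(Nt)$. Summing over the $K$ cells, all elements $x>N$ together contribute at most $\min\{1,K^{j+2}/N\}$ to each of $h_j$ and $c_j$. The levels with $K^{j+2}\le N$ give a geometric sum of at most $2$. There are at most $3+\log(16/\delta)$ other shallow levels. ∎

**Proof of Lemma 4.3.** Some call to $\mathsf{Weigh}$ is invalid with probability at most $0.01$. The elements with $x>N$ or $\mathcal P(x)<\delta/N$ have mass at most $2\delta$, so Step 1 draws one with probability at most $2\delta m_0\le0.017$. Step 1 draws no element of mass at most $\theta$ with probability at most $e^{-4}$. By Lemma 4.2 and Markov's inequality, the shallow levels give more than $H$ hits with probability at most $0.01$. These probabilities sum to less than $0.06$.

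If none of these events occurs, every sample in Step 1 has CDF at least $\delta$ and is weighed within a factor $2$. Hence $\delta/(2N)\le p\le2\theta$. Alice then reads only shallow levels and does not abort. ∎

## 5 A Matching Lower Bound

**Theorem 5.1.** Every equivalence tester with cross-talk $b$ makes $\Omega\left(\dfrac{\log n}{\varepsilon+\varepsilon^2b}\right)$ queries.

### 5.1 High-Level Overview

We give the elements independent weights. About half the mass lies on elements of weight $1$, and the rest is spread evenly over $L=\Theta(\log n)$ scales of *heavy* elements. We obtain $\mathcal Q$ either by copying all weights or by redrawing a $3\varepsilon$ fraction of them. We first show that, unless the number of queries $q$ is already $\Omega(L/\varepsilon)$, both parties must receive $\Omega(1/\varepsilon)$ of the same heavy elements.

To bound the number of such elements, we implement the oracles as races between exponential timers. A query usually discovers a heavy element only because that element's timer started extremely close to zero. Only $O(\lambda q/L)$ heavy discoveries have an initial timer above $e^{-\lambda}$. On the other hand, guiding the other party to an element whose timer was below $e^{-\lambda}$ costs about $\lambda$ bits. This bounds the expected number of common heavy elements by $O(\lambda q/L+b/\lambda)$.

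### 5.2 The Hard Instances

Distributions supported on two points give the usual $\Omega(1/\varepsilon^2)$ lower bound for detecting the bias of a coin. We may therefore assume that $n$ is large and $\varepsilon\ge1/\log n$.

Let $L=\lfloor(\log n)/2\rfloor$ and $\alpha=3\varepsilon$. Define a truncated St. Petersburg-type law $\mu$ by
$$\mu(2^i)=\frac{2^{-i}}L\quad(1\le i\le L),\qquad \mu(1)=1-\sum_{i=1}^L\mu(2^i)\ge1-\frac1L\ge\frac12.$$
Draw $w_1,\dots,w_n$ independently from $\mu$, and call $y$ heavy if $w_y>1$.

- In the **Yes** case, set $w'=w$.
- In the **No** case, independently for each $y$, draw $w'_y$ afresh from $\mu$ with probability $\alpha$, and otherwise set $w'_y=w_y$.

Let $\mathcal P$ and $\mathcal Q$ be proportional to $w$ and $w'$. The following claim is proved in Appendix A.

**Claim 5.2.** In the No case, $d_{TV}(\mathcal P,\mathcal Q)\ge\varepsilon$ with probability $1-o(1)$.

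**The oracles.** Alice's oracle has a timer for each element $y$, with initial value $A_y$. On a query $S$, the timer of each $y\in S$ runs down at speed $w_y$ until one of them expires. The corresponding element is the answer, and the elapsed time $T$ is the *duration* of the query. The expired timer is reset and the others keep their current values. Bob's oracle works in the same way, with speeds $w'_y$ and initial values $B_y$. All initial and reset values are independent $\mathrm{Exp}(1)$ variables, independent of the weights.

Condition on the weights and on all earlier answers and durations. By memorylessness, the outcome $(y,T)$ of a query by Alice has density $w_ye^{-Tw(S)}$, and similarly for Bob. These are therefore correct $\mathsf{COND}$ oracles.

### 5.3 Technical Analysis

Fix a tester with $q$ queries, and fix its shared string. Order the queries as the protocol does, with Alice going first after the last bit. The *view* lists each query, its answer, its duration, and the answer's weight in the queried distribution. It contains everything the referee sees.

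Let $\tau_y$ be the total duration of Alice's queries containing $y$, and let $n_y$ be the number of times she receives $y$. Define $f_y(v)=v^{n_y}e^{-\tau_yv}$, except that $f_y(v)=0$ if $v$ contradicts a weight reported for $y$ in one of her queries. Define $\tau'_y$ and $g_y$ in the same way for Bob. Each query is determined by the preceding view. Hence, given the weights, any full or partial view has density
$$\prod_y f_y(w_y)\,g_y(w'_y).\tag{2}$$

Let $Z$ be the number of heavy elements received by both parties. Unsubscripted expectations below refer to the Yes case.

**Lemma 5.3.** The total variation distance between the Yes and No views is at most $\alpha(\mathbb EZ+9q/L)$.

**Lemma 5.4.** For every $\lambda\ge2$, we have $\mathbb EZ\le24\lambda q/L+3b/\lambda$.

**Proof of Theorem 5.1.** By Claim 5.2, the acceptance probabilities in the two cases differ by at least $0.3$. Both lemmas hold for every shared string. Taking $\lambda=2+90\varepsilon b$ gives
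$$0.3\le3\varepsilon\left(\frac{24\lambda q}L+\frac{3b}\lambda+\frac{9q}L\right)\le\frac{87\varepsilon\lambda q}L+0.1.$$
Thus $q\ge L/(435\varepsilon(2+90\varepsilon b))$. ∎

**Proof of Lemma 5.3.** By (2), the ratio of the No density to the Yes density is
$$\prod_y(1-\alpha+\alpha\kappa_y),\qquad\text{where }\kappa_y=\frac{\mathbb E_\mu[f_y]\,\mathbb E_\mu[g_y]}{\mathbb E_\mu[f_yg_y]}.$$
This product is at least $1-\alpha\sum_y(1-\kappa_y)_+$. The distance between the views is therefore at most $\alpha\,\mathbb E\sum_y(1-\kappa_y)_+$.

Put $\varphi(s)=\mathbb E_{v\sim\mu}\,e^{-s(v-1)}$, so that $\varphi(s)\ge\mu(1)$. There are three cases.

1. *Both parties received $y$.* Then $\kappa_y=\mu(w_y)$. So $1-\kappa_y$ is at most $1$ if $y$ is heavy, and at most $1/L$ otherwise.
2. *Only one party received $y$, say Alice.* Then $\kappa_y=e^{\tau'_y(w_y-1)}\varphi(\tau'_y)\ge1-1/L$.
3. *Neither party received $y$.* Then $\kappa_y=\varphi(\tau_y)\varphi(\tau'_y)/\varphi(\sigma)$, where $\sigma=\tau_y+\tau'_y$.

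In the third case, $\varphi(\sigma)-\varphi(\tau_y)\varphi(\tau'_y)$ is the covariance of the nonnegative variables $1-e^{-\tau_y(v-1)}$ and $1-e^{-\tau'_y(v-1)}$. It is at most the expectation of their product. That expectation is zero if $\sigma=0$, and otherwise at most
$$\sum_{i=1}^L\frac{2^{-i}}L\min\{1,\sigma2^i\}^2=\frac\sigma L\sum_{i=1}^L\min\left\{\frac1{\sigma2^i},\sigma2^i\right\}\le\frac{4\sigma}L.$$
Hence $1-\kappa_y\le8\sigma/L$.

At most $q$ elements fall under the first two cases, so
$$\sum_y(1-\kappa_y)_+\le Z+\frac qL+\frac8L\sum_y(\tau_y+\tau'_y).$$
A query $S$ adds $|S|T$ to the last sum. Given the weights and the past, this has expectation $|S|/w(S)\le1$. The last sum thus has expectation at most $q$. ∎

**Proof of Lemma 5.4.** Define Alice's and Bob's *scores* for $y$ by
$$s^A_y=\min\{1,e^\lambda A_y\},\qquad s^B_y=\min\{1,e^\lambda B_y\}.$$
Let $R_A$ and $R_B$ be the sets of heavy elements they receive. Let $Y$ be the sum, over $y\in R_A\cup R_B$, of the score of the party that receives $y$ first. Also define
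$$V_B=\sum_{y\in R_B}s^B_y,\qquad Z_B=\left|\{y\in R_B:A_y\le e^{-\lambda}s^B_y\}\right|,$$
and define $V_A$ and $Z_A$ symmetrically. We use two claims, proved below.

**Claim 5.5.** $\mathbb EY\le8\lambda q/L$.

**Claim 5.6.** $\lambda\,\mathbb EZ_B\le b\ln2+\mathbb EV_B$, and likewise for $Z_A$ and $V_A$.

Consider $y\in R_A\cap R_B$. If $A_y$ and $B_y$ both exceed $e^{-\lambda}$, then $y$ contributes $1$ to $Y$. Otherwise, suppose by symmetry that $A_y\le B_y$. Then $A_y\le\min\{e^{-\lambda},B_y\}=e^{-\lambda}s^B_y$, so $y$ is counted by $Z_B$. This shows
$$Z\le Y+Z_A+Z_B.$$
Also, $V_A+V_B\le Y+Z$, because $Y$ omits exactly one score for each common element and every score is at most $1$. Claim 5.6 now gives
$$\mathbb EZ\le\mathbb EY+\frac{2b\ln2+\mathbb EY+\mathbb EZ}{\lambda}.$$
For $\lambda\ge2$, this implies $\mathbb EZ\le3\,\mathbb EY+3b/\lambda$. Claim 5.5 finishes the proof. ∎

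**Proof of Claim 5.5.** Consider one query, say by Alice. Condition on the preceding view, on its duration, and on its answer being an element $y$ that neither party has received before. Let $\sigma=\tau_y+\tau'_y$ just after this query.

By (2), the conditional law of $w_y$ is proportional to $\mu(v)\,v\,e^{-\sigma v}$. Put $z_i=\sigma2^i$. Comparing with $v=1$, the conditional probability that $w_y=2^i$ is at most
$$\frac{e^{-\sigma2^i}/L}{\mu(1)e^{-\sigma}}\le\frac2L\,e^{-z_i/2}.$$
Alice's timer for $y$ has just expired for the first time, so $A_y=\tau_yw_y\le\sigma w_y$. The query's expected contribution to $Y$ is therefore at most
$$\frac2L\sum_{i=1}^Le^{-z_i/2}\min\{1,e^\lambda z_i\}.$$
The terms with $z_i\le e^{-\lambda}$ sum to at most $2$. There are at most $1.5\lambda+2$ terms with $e^{-\lambda}<z_i\le2$, each at most $1$. The terms with $z_i>2$ sum to less than $1$. The contribution is thus at most $2(1.5\lambda+5)/L\le8\lambda/L$. Summing over the queries proves the claim. ∎

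**Proof of Claim 5.6.** Condition on the weights and on all of Bob's initial and reset timer values. The variables $A_y$ remain independent and $\mathrm{Exp}(1)$.

The protocol has at most $2^b$ communication transcripts. For each transcript $\pi$, run Bob as though the exchanged bits were $\pi$, for at most $q$ queries. Let $R^\pi$ be the set of heavy elements he receives. Under our conditioning, $R^\pi$ is a fixed set. For the transcript that actually occurs, it equals $R_B$.

Define $Z^\pi$ and $V^\pi$ like $Z_B$ and $V_B$, with $R^\pi$ in place of $R_B$. Since $\Pr[A_y\le z]\le z$,
$$\mathbb E\,e^{\lambda Z^\pi-V^\pi}\le\prod_{y\in R^\pi}(1+s^B_y)\,e^{-s^B_y}\le1.$$
Consequently $\mathbb E\,e^{\lambda Z_B-V_B}\le\sum_\pi\mathbb E\,e^{\lambda Z^\pi-V^\pi}\le2^b$. Jensen's inequality gives the claim. The argument for Alice is symmetric. ∎

## 6 Conclusion

For constant $\varepsilon$, the optimal number of queries is inversely proportional to one plus the cross-talk, all the way from $\log n$ down to $\log\log n$. A single message attains this tradeoff, and further interaction cannot improve it. The exponential advantage of adaptive equivalence testers therefore requires passing nearly a domain element's worth of bits between the two oracles.

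Our bounds leave a gap of $O(\log^3(1/\varepsilon))$ in the main term. We have not optimized the additive $\mathrm{poly}(1/\varepsilon)$ cost, which can dominate when $\varepsilon$ is very small.

## A Missing Proofs

**Proof of Lemma 2.4.** Use Lemma 2.3 with $\eta=\varepsilon/400$ and $c=\delta$. Cut off each run at $30$ times the bound on its expected cost. A run then finishes with a correct output with probability above $0.6$. Among $O(\log(1/\xi))$ independent runs, a strict majority are correct with probability at least $1-\xi$.

If a strict majority of the runs return positive numbers within a factor $(1+\eta)/(1-\eta)$ of one another, choose one such number $z$ and return $\lfloor\frac{100}{\varepsilon}\ln z\rfloor$. Otherwise return $\bot$.

Suppose a strict majority of the runs are correct. Then any such group contains a correct run, so $|\ln z-\ln\mathcal D(x)|\le4\eta=\varepsilon/100$ and the returned integer is valid. If $\mathrm{CDF}_{\mathcal D}(x)\ge\delta$, the correct runs themselves form such a group, so $\bot$ is not returned. ∎

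**Proof of Claim 5.2.** Let $U=\{y:w_y>1,\ w'_y=1\}$. Since $\sum_{v>1}v\mu(v)=1$, in the No case we have
$$\mathbb E\,w(U)=\alpha\mu(1)n,\qquad \mathbb E\,w([n])\le2n,\qquad \mathbb E|U|\le\alpha n/L.$$
Every weight is at most $\sqrt n$, so $w(U)$ and $w([n])$ each have variance at most $2n^{3/2}$. As $\alpha\ge1/\log n$, Chebyshev's inequality gives $w(U)\ge0.9\alpha n$ and $w([n])\le2.25n$ with probability $1-o(1)$. Markov's inequality gives $|U|\le\alpha n/15$ with probability $1-o(1)$.

Finally, $w'(U)=|U|$ and $w'([n])\ge n$. On these events,
$$d_{TV}(\mathcal P,\mathcal Q)\ge\mathcal P(U)-\mathcal Q(U)\ge\frac{2\alpha}5-\frac\alpha{15}=\varepsilon.\qquad∎$$
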